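# A Short Proof of the Limit Laws for Monotone Regression and Density Estimators at a Jump

Claude

*Autonomous unpublished manuscript*

Anevski and Hössjer (2002) found the pointwise limit distributions, at distance of order $1/n$ from an interior jump, of the isotonic regression estimator and of the maximum likelihood estimator of an increasing density on $[0,1]$. We give a short, self-contained proof of both theorems. The data are realized so that the rescaled cumulative sums converge to their limit from above, and then the convex minorants converge automatically. No truncation, maximal inequality or weak convergence of processes is needed. For regression the design is equidistant and the errors need only be stationary, ergodic, integrable and centered. For density estimation the data are i.i.d.

*Keywords:* Greatest convex minorant; Isotonic regression; Grenander estimator; Discontinuity; Coupling

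*AMS Subject Classification:* Primary: 62E20; Secondary: 62G07, 62G08

## 1 INTRODUCTION

We study two estimators of an increasing function. The first belongs to the regression model

$$y_i=m(i/n)+\epsilon_i,\qquad i=1,\dots,n,$$

where $m$ is increasing. Let $x_n$ be the linear interpolation of the points

$$\Big(\frac{i+1/2}{n},\ \frac1n\sum_{j=1}^i y_j\Big),\qquad i=0,\dots,n.$$

Write $T(x)$ for the greatest convex minorant of a function $x$. A function given on an interval is set equal to $+\infty$ outside it, and primes denote right derivatives. The map $T$ commutes with adding an affine function, multiplying by a positive constant and making an affine change of variable. The isotonic regression estimator of Brunk [4] is $\hat m=T(x_n)'$. We put $\hat m=0$ on $[0,1/(2n))$, so that $\int_0^t\hat m=T(x_n)(t)$ at interior points of the domain of $x_n$.

The second estimator is computed from an i.i.d. sample with an increasing density $f$ on $[0,1]$ and distribution function $F$. If $F_n$ is the empirical distribution function on $[0,1]$, the maximum likelihood estimator of Grenander [8] is $\hat f_n=T(F_n)'$. Here $\int_0^t\hat f_n=T(F_n)(t)$ for $t<1$.

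Where the target function has a positive derivative, both estimators have limits expressed through Brownian motion, cf. Prakasa Rao [12], Brunk [5] and Groeneboom [9]. Other kinds of local behaviour at a continuity point are treated in Wright [15], Cator [6] and Mallick, Sarkar and Kuchibhotla [11]. At the endpoint of the support where the density is largest, a Poisson process appears instead, cf. Woodroofe and Sun [14] and Balabdaoui et al. [3].

The case of an interior jump was settled by Anevski and Hössjer [1], whose proof is the only one we know. They obtain limits on bounded windows and remove the windows with a truncation theorem from a companion paper, later published as [2]. This requires tail estimates that are uniform in $n$, a limit theorem for local empirical processes [7], and a separate argument for the slope of the minorant, which is not a continuous functional. The other standard route, taken in [3] for the endpoint problem, goes through the location of an extremum. It too needs convergence of processes and a tightness estimate.

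The present proof needs none of these steps. An increasing function is at least its right limit to the right of a jump, and at most its left limit to the left. Hence, under a suitable coupling, the rescaled process lies above its limit on the whole line. Pointwise convergence from above passes to convex minorants by a two-line argument.

Several ingredients are known. Stability of convex minorants under limits from above is elementary convex analysis. Cator [6] uses one-sided bounds on a convex drift to bound error probabilities at continuity points. The switch relation, Lemma 2, is due to Groeneboom [9], with a general version in [3]. Lemma 3 is the classical representation of uniform order statistics by exponential sums, cf. Pyke [13], with random signs attached in the manner of LePage, Woodroofe and Zinn [10]. The contribution here is to combine these into an exact global domination at a jump.

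Section 2 states the two theorems, and Section 3 proves them. The two classical lemmas are proved in the Appendix.

## 2 MAIN RESULTS

Fix $t_0\in(0,1)$ and $s_0\in\mathbb R$. For $B,C>0$, let $\rho_{B,C}(s)$ equal $Bs$ for $s\ge0$ and $-Cs$ for $s<0$. For a right continuous function $h$ with left limits, $\operatorname{argmin}h$ is the smallest minimizer of $\min\{h(s),h(s-)\}$. Left limits must be allowed, since the process in Theorem 2 reaches its infimum only just before a jump.

We begin with regression.

**A1** *The function $m$ is increasing and right continuous on $[0,1]$, and $m(t_0+)-m(t_0-)=2A>0$.*

Put

$$\bar m=\frac{m(t_0-)+m(t_0+)}2,\qquad k=k_n=\max\{i:i/n<t_0\},\qquad \tilde t_0=\frac{k+1/2}{n}.$$

Let $S$ be the two-sided interpolated random walk of the errors. That is, $S$ is continuous, $S(0)=0$, and $S$ has slope $\epsilon_j$ on $[j-1,j]$ for each $j\in\mathbb Z$.

**THEOREM 1** *Assume* **A1**, *and let $\{\epsilon_i\}_{i\in\mathbb Z}$ be stationary and ergodic, with $E|\epsilon_1|<\infty$ and $E\epsilon_1=0$. Put $u_n=\tilde t_0+s_0/n$ and*

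$$z(s)=A(|s+s_0|-|s_0|)+S(s+s_0)-S(s_0).$$

*Then, as $n\to\infty$,*

$$\Big(\hat m(u_n)-\bar m,\ \ n\Big[\int_0^{u_n}\hat m(u)\,du-x_n(u_n)\Big]\Big)\xrightarrow{\mathcal L}\big(T(z)'(0),\,T(z)(0)\big).\tag{1}$$

*Moreover,*

$$P\big(\hat m(u_n)-\bar m<a\big)\to P\Big(\operatorname*{argmin}_{s\in\mathbb R}\big[\rho_{A-a,A+a}(s+s_0)+S(s+s_0)\big]>0\Big)\tag{2}$$

*for every $|a|<A$ at which the right hand side is continuous in $a$.*

For i.i.d. errors with variance $\sigma^2\in(0,\infty)$, write $S=\sigma Z$ and divide the process in (2) by $\sigma$. This gives Theorem 1 of [1]. Stationary $\phi$- and $\alpha$-mixing sequences are ergodic, and so are functions of a stationary Gaussian sequence whose covariances tend to zero. The extensions to dependent errors indicated in [1] are therefore included.

We turn to density estimation.

**A2** *The density $f$ is increasing on $[0,1]$, and $f(t_0+)-f(t_0-)=2A>0$.*

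The value $f(t_0-)=0$ is allowed. Put $\bar f=(f(t_0-)+f(t_0+))/2$ and

$$\Lambda(s)=\bar fs+A|s|=\begin{cases}f(t_0+)s,&s\ge0,\\ f(t_0-)s,&s<0.\end{cases}$$

Let $N$ be a right continuous two-sided Poisson process of rate one with $N(0)=0$, so that $N(v)-N(u)$ counts the points in $(u,v]$. Define

$$N_0(v)=N(v)-v,\qquad \tilde v(s)=N_0\big(\Lambda(s+s_0)-\Lambda(s_0)\big).$$

**THEOREM 2** *Assume that the sample is i.i.d. with a density satisfying* **A2**. *Put $u_n=t_0+s_0/n$ and*

$$z(s)=A(|s+s_0|-|s_0|)+\tilde v(s).$$

*Then, as $n\to\infty$,*

$$\Big(\hat f_n(u_n)-\bar f,\ \ n\Big[\int_0^{u_n}\hat f_n(u)\,du-F_n(u_n)\Big]\Big)\xrightarrow{\mathcal L}\big(T(z)'(0),\,T(z)(0)\big).\tag{3}$$

*Moreover,*

$$P\big(\hat f_n(u_n)-\bar f<a\big)\to P\Big(\operatorname*{argmin}_{s\in\mathbb R}\big[\rho_{A-a,A+a}(s+s_0)+\tilde v(s)\big]>0\Big)\tag{4}$$

*for every $|a|<A$ at which the right hand side is continuous in $a$.*

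This contains Theorem 2 of [1], where the argument of $N_0$ is written as $\int_0^s\lambda(u)\,du$. We do not use or reprove the abstract Theorems 3 and 4 of [1], which serve there as tools. Nor do we treat density estimation from dependent data, which [1] mentions without proof.

## 3 DERIVATION OF LIMIT DISTRIBUTIONS

Both theorems rest on the following deterministic lemma.

**LEMMA 1** *Let $w:\mathbb R\to\mathbb R$ have an affine minorant, and let $w_n:\mathbb R\to(-\infty,\infty]$ satisfy*

$$w_n\ge w,\qquad w_n\to w\ \text{ pointwise}.$$

*Suppose that $s_n\to s_0$, and that there are $b<c$ such that, for all large $n$, $w_n$ is affine on $[b,c]$ and $s_n,s_0\in[b,c)$. Then*

$$T(w_n)'(s_n)\to T(w)'(s_0),\qquad (T(w_n)-w_n)(s_n)\to(T(w)-w)(s_0).$$

*Proof* We have $T(w_n)\ge T(w)$. The function $\limsup_nT(w_n)$ is convex and at most $w$, so it is at most $T(w)$. Hence $T(w_n)\to T(w)$ pointwise.

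For large $n$, let $\ell$ be the line that agrees with $T(w_n)$ at $b$ and $c$. Outside $[b,c]$, convexity gives $\ell\le T(w_n)\le w_n$. Inside, $\ell\le w_n$ because both are affine and the inequality holds at the endpoints. Thus $\ell\le T(w_n)$ everywhere, and convexity forces equality on $[b,c]$.

So on $[b,c]$ both $w_n$ and $T(w_n)$ are affine and converge pointwise. Their slopes and intercepts therefore converge, which proves the lemma. □

The next lemma serves only to put the limits in the form (2) and (4).

**LEMMA 2** *Let $z:\mathbb R\to\mathbb R$ be right continuous with left limits, and suppose that $z(s)/|s|\to A>0$ as $|s|\to\infty$. Then, for $|a|<A$,*

$$T(z)'(0)<a\iff\operatorname*{argmin}_{s\in\mathbb R}\,[z(s)-as]>0 .$$

The last lemma cuts uniform samples of every size out of a single Poisson process.

**LEMMA 3** *Let $0\le p<1$. There are random $\gamma_n>0$, with $\gamma_n/n\to1$ a.s., such that $N$ has exactly $n$ points in $(-p\gamma_n,(1-p)\gamma_n)$, and the images of these points under $v\mapsto p+v/\gamma_n$ are distributed as an unordered i.i.d. uniform sample on $(0,1)$.*

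*Proof (Theorem 1)* By stationarity, we do not change the law of the $n$th sample if we take

$$y_{k+j}=m\big((k+j)/n\big)+\epsilon_j,\qquad -k<j\le n-k.$$

Define

$$w(s)=A|s|+S(s),\qquad w_n(s)=n\big[x_n(\tilde t_0+s/n)-x_n(\tilde t_0)\big]-\bar ms,$$

where $w_n=+\infty$ outside $[-k,n-k]$. These intervals exhaust $\mathbb R$ as $n\to\infty$.

Both functions vanish at $0$ and are affine on each $[j-1,j]\subset[-k,n-k]$. On such an interval $w_n-w$ has slope

$$m\big((k+j)/n\big)-m(t_0+)\ge0\quad\text{if }j\ge1,$$

$$m\big((k+j)/n\big)-m(t_0-)\le0\quad\text{if }j\le0.$$

For fixed $j$ this slope tends to zero. Hence $w_n\ge w$ and $w_n\to w$ pointwise. By the ergodic theorem (the strong law of large numbers for i.i.d. errors), $w(s)/|s|\to A$ a.s. as $|s|\to\infty$. In particular $w$ is a.s. bounded below.

Apply Lemma 1 with $s_n=s_0$, $b=\lfloor s_0\rfloor$ and $c=b+1$. Almost surely,

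$$\hat m(u_n)-\bar m=T(w_n)'(s_0)\to T(w)'(s_0),$$

$$n\,(T(x_n)-x_n)(u_n)=(T(w_n)-w_n)(s_0)\to(T(w)-w)(s_0).$$

Since $z(s)=w(s+s_0)-w(s_0)$, this proves (1).

The process in (2) differs from $z(s)-as$ by a term that does not depend on $s$. By Lemma 2, the right hand side of (2) equals $P(T(z)'(0)<a)$ for all $|a|<A$. At its continuity points, (2) follows from (1). □

*Proof (Theorem 2)* Apply Lemma 3 with $p=F(t_0)$, and map the uniform sample by the quantile function of $F$. This gives a sample from $f$. For $0\le t<1$ we have $F(t)<1$, and so

$$n\big[F_n(t)-F_n(t_0)\big]=N\big(\gamma_n[F(t)-F(t_0)]\big).\tag{5}$$

A convex minorant of $F_n$ on $[0,1)$ extends by continuity to one on $[0,1]$. We may therefore restrict $F_n$ to $[0,1)$ without changing $T(F_n)$ there. Define

$$w(s)=N(\Lambda(s)),\qquad w_n(s)=n\big[F_n(t_0+s/\gamma_n)-F_n(t_0)\big],$$

where $w_n(s)=+\infty$ unless $t_0+s/\gamma_n\in[0,1)$. The rest of the argument holds with probability one.

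Since $F$ is convex and $\gamma_n\to\infty$, the quantity

$$\gamma_n\big[F(t_0+s/\gamma_n)-F(t_0)\big]$$

is at least $\Lambda(s)$ whenever it is defined, and tends to $\Lambda(s)$. As $N$ is increasing and right continuous, (5) gives $w_n\ge w$ and $w_n\to w$ pointwise. By the strong law of large numbers,

$$w(s)-\bar fs=A|s|+N_0(\Lambda(s))=A|s|+o(|s|),\qquad |s|\to\infty,\tag{6}$$

so $w$ has an affine minorant.

The process $N$ has no point at $\Lambda(s_0)$, so $w$ is constant on some $[b,c]$ with $b<s_0<c$. For large $n$, the function $w_n$ is increasing and integer valued on $[b,c]$, and hence agrees with $w$ at $b$ and $c$. It is then constant on $[b,c]$ as well.

Apply Lemma 1 with $s_n=s_0\gamma_n/n$. Since $u_n=t_0+s_n/\gamma_n$ and $\gamma_n/n\to1$,

$$\hat f_n(u_n)=\frac{\gamma_n}{n}\,T(w_n)'(s_n)\to T(w)'(s_0),$$

$$n\,(T(F_n)-F_n)(u_n)=(T(w_n)-w_n)(s_n)\to(T(w)-w)(s_0).$$

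By the first equality in (6) and the stationarity of the increments of $N_0$, the process $w(s+s_0)-w(s_0)-\bar fs$ has the law of $z$. This proves (3). By (6), Lemma 2 applies to $z$, and (4) follows from (3) just as (2) followed from (1). □

## 4 APPENDIX

*Proof (Lemma 2)* Put $h(s)=\min\{z(s),z(s-)\}-as$ and $g(s)=T(z)(s)-as$. Finite convex functions on $\mathbb R$ are continuous, so $g=T(h)$. The function $h$ is lower semicontinuous and grows linearly in both directions. It therefore has a smallest minimizer $\tau$, which is the argmin in the statement. With $\mu=h(\tau)$ we have $\mu\le g\le h$, so $\tau$ also minimizes $g$.

If $\tau\le0$, then $g'(0)\ge g'(\tau)\ge0$.

If $\tau>0$, consider $(h(s)-\mu)/(\tau-s)$ for $s\le\tau/2$. This ratio is positive and lower semicontinuous, and it tends to $A+a>0$ as $s\to-\infty$. It is therefore bounded below by some $\eta>0$. The line $\mu+\eta(\tau/2-s)$ then lies below $h$ on all of $\mathbb R$. Thus $g(0)>\mu=g(\tau)$, and convexity gives $g'(0)<0$. □

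*Proof (Lemma 3)* Put $q=1-p$, and let the window $[-p\gamma,q\gamma]$ grow with $\gamma>0$. The values of $\gamma$ at which points of $N$ enter from the right and from the left form independent Poisson processes of rates $q$ and $p$. Their superposition $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate one. The $i$th point to enter is $\xi_i\Gamma_i$, where the $\xi_i$ are i.i.d., independent of $\{\Gamma_i\}$, and satisfy $P(\xi_i=q)=q$ and $P(\xi_i=-p)=p$.

Take $\gamma_n=\Gamma_{n+1}$. The open window then contains exactly $n$ points, and $\gamma_n/n\to1$ by the strong law of large numbers. The ratios $\Gamma_i/\Gamma_{n+1}$, $i\le n$, are distributed as the order statistics of $n$ independent uniform variables on $(0,1)$, cf. [13]. Hence the set $\{p+\xi_i\Gamma_i/\gamma_n\}_{i\le n}$ has the law of $\{p+\xi_iV_i\}_{i\le n}$, where the $V_i$ are i.i.d. uniform and independent of the $\xi_i$. Finally, $p+\xi_iV_i$ is uniform on $(p,1)$ with probability $1-p$ and uniform on $(0,p)$ with probability $p$. It is thus uniform on $(0,1)$. □
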